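# Towards Pass-Optimal Feature Selection: Tight Bounds for Noiseless Sparse Gaussian Halfspaces under Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how accurate a sparse classifier can be after $T$ passes over a set of features that is too large to store. We consider $n$ examples with $m$ independent standard Gaussian features, labeled without noise by a $k$-sparse halfspace, and write $\rho=(k\log m)/n\le1$. We first prove that, for $k\ge2T$ and fixed $\eta>0$, every $T$-pass algorithm with at most $m^{1-\eta}/(k^3T^2)$ bits of memory has worst-case test error $\Omega(\rho^{1-2^{-T}})$, whatever its running time. For fixed $T$ and large $k$, the bound persists for $(T+1-\eta)m$ feature reads in any data-independent order, possibly random. We then analyze the feature generating machine (FGM) of Tan, Tsang and Wang. For $m\ge n$, with $2k$ features per iteration and weak regularization, its error after $T$ iterations is $O(T\rho^{1-2^{-T}})$, and a pruning step removes the factor $T$. Hence, when $m$ is large enough for the cache of FGM to fit in the above memory, the exponents $1/2,3/4,7/8,\dots$ are optimal. Under these conditions on $k$ and $m$, reaching error $O(\rho)$ takes $\log_2\log(1/\rho)\pm O(1)$ passes.

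## 1. Introduction

Explicit feature mappings can produce far more features than fit in memory. A learner must then generate or load the features a few at a time and keep only the most useful ones. A single pass over all features may dominate the cost of training, so the number of passes is the resource to economize.

Filter methods, such as sure independence screening (Fan and Lv, 2008), make one pass. Iterative screening (Fan et al., 2009) makes several, each guided by the model fitted so far. The feature generating machine (FGM) of Tan et al. (2014) derives such a scheme from a convex program. Each outer iteration makes one pass, called the *worst-case analysis*, caches the $B$ features with the highest scores, and refits the classifier on the cache. Tan et al. prove convergence to a global optimum and report experiments with about $10^{14}$ features. They observe that a handful of iterations is usually enough, whereas selecting all features in one iteration degrades the accuracy sharply.

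Their synthetic experiments use Gaussian features and labels $y=\operatorname{sign}(Xu)$ with a sparse vector $u$. This is also the standard model of one-bit compressed sensing. For $n$ examples, $m$ features and $k$ relevant features, put
$$\rho=\frac{k\log m}{n}.$$
A filter attains error $O(\rho^{1/2})$ (Plan et al., 2017). Every $k$-sparse classifier that fits the labels has error of order $\rho$, up to logarithmic factors (Jacques et al., 2013). Between these extremes, Matsumoto and Mazumdar (2022) showed that $T$ steps of normalized binary iterative hard thresholding (NBIHT) give error of order $\rho^{1-2^{-T}}$, again up to logarithmic factors.

Three questions remain. First, FGM and NBIHT score each feature by a single inner product. A method that uses nonlinear scores, keeps sketches of discarded features, or updates its model during a pass might need fewer passes. Second, a different reading order, such as a random shuffle, might help. Last, the convergence theorem of FGM does not describe the test error of the early iterates that are used in practice.

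We answer these questions in the above data model. Our contributions are the following.

- We prove that every $T$-pass algorithm with $S$ bits of memory has worst-case error $\Omega(\rho^{1-2^{-T}})$, provided that $\rho\le 1$, $k\ge2T$ and $k^3T^2S\le m^{1-\eta}$ for a fixed $\eta>0$ (Theorem 1). No restriction is placed on computation.
- For fixed $T$ and large $k$, we extend the bound to $(T+1-\eta)m$ reads in any data-independent order (Theorem 2). Thus neither shuffling nor an incomplete extra pass improves the exponent.
- We show that FGM attains this exponent for both the squared hinge loss and the logistic loss, when $m\ge n$, $B=2k$ and its regularization parameter satisfies $C\ge n^3$ (Theorem 3). With pruning, the two bounds match up to a constant independent of $T$, as long as the memory range of Theorem 1 has room for $O(k)$ features (Corollary 1).

To our knowledge, these are the first lower bounds for this problem that depend on the number of passes over the features. They show that, in the stated regime, the exponent that FGM reaches in $T$ passes cannot be reached by any method in $T-1$.

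Section 2 fixes the model. Section 3 proves the lower bounds and Section 4 analyzes FGM. Section 5 discusses related studies, and Section 6 concludes.

## 2. Feature Selection by Scanning

We write $v'$ for a transpose, $\|v\|$ for the Euclidean norm, $e_j$ for a standard basis vector and $[m]=\{1,\dots,m\}$. The vector $v_A$ agrees with $v$ on $A$ and is zero elsewhere. Logarithms are natural, $\operatorname{sign}(0)=1$, and $m\ge3$. Total variation distance is denoted by $\mathrm{TV}$. The letter $K$ stands for absolute constants that may change between occurrences.

### 2.1 Data Model

The data matrix is $X=[x_1,\dots,x_n]'=[f^1,\dots,f^m]$, with independent $\mathcal N(0,1)$ entries. Its columns $f^j\in\mathbb R^n$ are the features. The labels are $y_i=\operatorname{sign}(u'x_i)$, where the target $u\ne0$ has at most $k$ nonzero entries. The test error of a classifier $\phi:\mathbb R^m\to\{\pm1\}$ is
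$$\operatorname{err}_u(\phi)=\Pr_{x\sim\mathcal N(0,I)}\big[\phi(x)\ne\operatorname{sign}(u'x)\big].$$
For $\phi(x)=\operatorname{sign}(w'x)$ we write $\operatorname{err}_u(w)$. If $w\ne0$, this is the angle between $w$ and $u$ divided by $\pi$.

### 2.2 Scanning Algorithms

**Definition 1.** A *scanning algorithm* with $S\ge1$ bits has free access to the labels and to a random seed that is independent of the data. It reads the features in an order $j_1,\dots,j_Q$ that depends only on the seed. Its state lies in $\{0,1\}^S$ and starts at a fixed value. At step $q$, the new state is an arbitrary measurable function of $q$, the old state, $f^{j_q}$, the labels and the seed. The output is any classifier determined by the last state, the labels and the seed. A *$T$-pass algorithm* uses the order $1,\dots,m$, repeated $T$ times.

The output need not be linear or sparse, and the algorithm may refit its model after every read.

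### 2.3 Feature Generating Machine

We recall FGM in the primal form given by Tan et al. (2014), without the optional shift term. Let $L(z)=\frac12\max(1-z,0)^2$ or $L(z)=\log(1+e^{-z})$. For a list $\mathcal J=(J_1,\dots,J_t)$ of nonempty subsets of $[m]$, the subproblem is
$$\min_{\omega_1,\dots,\omega_t}\ \frac12\Big(\sum_{h=1}^t\|\omega_h\|\Big)^2+C\sum_{i=1}^nL(y_iw'x_i),\qquad w=\sum_{h=1}^t\omega_h,\quad\operatorname{supp}\omega_h\subseteq J_h.\tag{1}$$
If there are several minimizers, we take the one of least Euclidean norm. Denote the resulting weight vector by $w(\mathcal J)$, and define
$$\xi_i(\mathcal J)=-L'\big(y_iw(\mathcal J)'x_i\big),\qquad g(\mathcal J)=\sum_{i=1}^n\xi_i(\mathcal J)\,y_ix_i,$$
where $L'$ is the derivative of $L$. The dual variable of FGM is $C\xi$, and the score of feature $j$ is proportional to $g_j^2$. For the empty list, $w=0$ and $\xi$ is a constant vector, which agrees with the initialization of FGM.

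> **Algorithm 1. FGM, with an optional pruning step.**
>
> Start with the empty list $\mathcal J$. For $t=1,\dots,T$:
>
> 1. *Worst-case analysis.* Append to $\mathcal J$ the set of the $B$ indices with the largest $|g_j(\mathcal J)|$, breaking ties by index.
> 2. *Subproblem optimization.* Set $w^{(t)}=w(\mathcal J)$.
> 3. *Pruned variant only.* Replace $\mathcal J$ by a list with one set, namely the $k$ selected indices with the largest $|w^{(t)}_j|$.
>
> Output $w^{(T)}$.

Without Step 3, this is the original method. Each iteration takes one pass, during which the best $B$ columns seen so far are kept in memory. We count the bits in Section 4.3.

## 3. Lower Bounds for Scanning Algorithms

### 3.1 Main Results

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\eta\in(0,1)$, $T\ge1$, $k\ge2T$, $n\ge k\log m$ and $k^3T^2S\le m^{1-\eta}$. For every $T$-pass algorithm with $S$ bits there is a $k$-sparse target $u$ such that, with probability at least $1-6m^{-\eta/4}$, the output satisfies*
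$$\operatorname{err}_u(\phi)\ge c\,\eta\,\rho^{1-2^{-T}}.$$

**Theorem 2.** *For every $T\ge1$ and $\eta\in(0,1)$ there are $c_*>0$ and $k_*$ with the following property. Let $k\ge k_*$, $n\ge k\log m$ and $k^3S\le m^{1-\eta}$. For every scanning algorithm with $S$ bits and at most $(T+1-\eta)m$ reads there is a $k$-sparse target $u$ such that, with probability at least $0.99$,*
$$\operatorname{err}_u(\phi)\ge c_*\,\rho^{1-2^{-T}}.$$

Both proofs use targets whose relevant features come in $T+1$ levels. Informally, an undiscovered level of norm $\epsilon$ acts as label noise. This noise conceals a further level of norm about $\sqrt{\rho\epsilon}$ among the irrelevant features. The levels must therefore be discovered in order, and iterating $\epsilon\mapsto\sqrt{\rho\epsilon}$ from $\epsilon=1$ gives the exponent $1-2^{-T}$. The main task is to rule out that an algorithm stores information about a concealed level and decodes it later.

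### 3.2 Layered Targets and Protocols

We first quantify how little a label reveals about a weak feature when a stronger component is missing. Let $\gamma$ denote the standard Gaussian measure, in any dimension.

**Lemma 1.** *Let $V\sim\mathcal N(0,1)$, $W\sim\mathcal N(0,\nu^2)$ and $U\sim\mathcal N(0,\sigma^2)$ be independent. Let $0<a\le\sigma$ and $y=\operatorname{sign}(aV+W+U)$. Let $\Lambda$ be the conditional density of $V$ given $(W,y)$, relative to $\gamma$. Then, for an absolute constant $K_0\ge1$,*
$$\mathbb E\int\Lambda^2\,d\gamma\le1+\frac{K_0a^2}{\sigma\sqrt{a^2+\sigma^2+\nu^2}}.$$

Appendix A contains the calculation. The factor $1/\sigma$, rather than $1/\sigma^2$, reflects that only examples near the decision boundary are informative.

**Definition 2.** A *layered target* is specified by the following data:

- at most $k$ disjoint *cells* $G_j\subseteq[m]$, each of size at least $M$;
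- a level $l(j)\in\{0,\dots,T\}$ for each cell, with $k_l\ge1$ cells at level $l$;
- weights $a_0,\dots,a_T>0$, and a fixed vector $u^0$ that vanishes on the cells.

Draw independent uniform positions $I_j\in G_j$ and set
$$u=u^0+\sum_ja_{l(j)}e_{I_j},\qquad\epsilon_l=a_l\sqrt{k_l}.$$

Thus $\epsilon_l$ is the norm of level $l$, and $\|u\|$ does not depend on the positions.

A *protocol* for a layered target has players $0,\dots,T$. Player $l$ holds the columns in the cells of level $l$. The labels and the columns outside the cells are public. There are $R$ turns, each with an *owner* fixed in advance. In each turn, the owner writes $S$ bits that are a deterministic function of its columns, the public data and the earlier messages. The output classifier is a function of the public data and the transcript $\Pi$.

**Proposition 1.** *Suppose that, for some $\lambda>0$,*
$$a_l\le\epsilon_{l-1}\quad\text{and}\quad K_0na_l^2\le\lambda\,\epsilon_{l-1}\|u\|,\qquad l=1,\dots,T.\tag{2}$$
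*If the sequence of owners does not contain $0,1,\dots,T$ as a subsequence, then*
$$\Pr\Big[\operatorname{err}_u(\phi)\le\frac{\epsilon_T}{2\pi\|u\|}\Big]\le\frac2M+k\sqrt{\frac{e^\lambda RS}{M}}.$$

We prove this in the next two subsections.

### 3.3 Concealing One Level

It is convenient to generate the data as follows. Draw a background matrix $Z\in\mathbb R^{n\times m}$ and one vector $V_j\in\mathbb R^n$ per cell, all with independent standard Gaussian entries. Set
$$y=\operatorname{sign}\Big(Zu^0+\sum_ja_{l(j)}V_j\Big).$$
To *plant* cell $j$ is to replace column $I_j$ of $Z$ by $V_j$. Planting every cell produces data with the law of Section 2.1.

Let $\Theta$ consist of the public columns and all pairs $(I_j,V_j)$. It determines both $y$ and $u$. For $H\subseteq\{0,\dots,T\}$, consider the experiment in which the cells with levels in $H$ are left unplanted, all other cells are planted, and the labels are still $y$. Let $P^H_r$ be the joint law of $\Theta$ and the first $r$ messages in this experiment. The real experiment is $H=\emptyset$. Put
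$$b=\sqrt{e^\lambda RS/M}.$$

**Lemma 2.** *Under (2), for all $1\le l\le T$ and $r\le R$,*
$$\mathrm{TV}\big(P_r^{\{l-1\}},P_r^{\{l-1,l\}}\big)\le k_l\,b.$$

**Proof.** We unplant the cells of level $l$ one at a time. It suffices to show that each step changes the law of $(\Theta,\Pi)$ by at most $b$.

Consider the step for cell $j$. Let $\Xi$ consist of $y$, the public columns, and the pairs $(I_{j'},V_{j'})$ for all cells $j'\ne j$ outside level $l-1$. Level $l-1$ is unplanted, so its vectors reach the players only through $y$. Hence, when cell $j$ is unplanted, the law of $\Pi$ given $\Theta$ depends only on $\Xi$. Call it $\mu$. When cell $j$ is planted, this law depends only on $\Xi$ and the value $(i,v)$ of $(I_j,V_j)$. Call it $\mu_{i,v}$.

Fix $\Xi$. In the experiment with cell $j$ unplanted, $\mu_{i,v}$ is also the conditional law of $\Pi$ given that the background column $Z^i$ equals $v$. The background columns in $G_j$ are independent, so their mutual informations with $\Pi$ sum to at most the entropy of $\Pi$:
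$$\sum_{i\in G_j}\int\mathrm{KL}(\mu_{i,v}\,\|\,\mu)\,d\gamma(v)=\sum_{i\in G_j}\mathrm I(\Pi;Z^i)\le RS\log2.$$
By Pinsker's inequality,
$$\frac1{|G_j|}\sum_{i\in G_j}\int\mathrm{TV}(\mu_{i,v},\mu)^2\,d\gamma(v)\le\frac{RS}{M}.\tag{3}$$

Given $\Xi$, the position $I_j$ is uniform and independent of $V_j$. Let $\Lambda_\Xi$ be the conditional density of $V_j$ relative to $\gamma$. It is a product over the $n$ independent examples. Apply Lemma 1 to each example, with $a=a_l$, with $U$ the contribution of level $l-1$, and with $W$ the contribution of the columns in $\Xi$. Here $\sigma=\epsilon_{l-1}$ and $a^2+\sigma^2+\nu^2=\|u\|^2$, so (2) gives
$$\mathbb E\int\Lambda_\Xi^2\,d\gamma\le\Big(1+\frac{K_0a_l^2}{\epsilon_{l-1}\|u\|}\Big)^n\le e^\lambda.\tag{4}$$
The distance between the two joint laws equals
$$\mathbb E\,\frac1{|G_j|}\sum_{i\in G_j}\int\Lambda_\Xi(v)\,\mathrm{TV}(\mu_{i,v},\mu)\,d\gamma(v).$$
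By the Cauchy–Schwarz inequality, (3) and (4), this is at most $b$. ∎

### 3.4 Propagation Across Levels

Lemma 2 concerns an artificial experiment in which level $l-1$ is absent from the matrix. We now transfer it to the real experiment. Define
$$\Delta_l(r)=\mathrm{TV}\big(P_r^\emptyset,P_r^{\{l\}}\big).$$

**Lemma 3.** *Assume (2). If the owners of the first $r$ turns do not contain $0,1,\dots,l$ as a subsequence, then $\Delta_l(r)\le(k_1+\dots+k_l)\,b$.*

**Proof.** Fix $\Theta$ and a sequence $\varpi$ of $r$ messages. Say that player $l$ is *consistent* with $\varpi$ if, in each of its turns up to $r$, it would write the message in $\varpi$ after seeing the preceding messages in $\varpi$. Given $\Theta$, this event depends only on the background entries in the cells of level $l$. Let $p_l$ be its probability when level $l$ is planted, and $q_l$ its probability when level $l$ is unplanted. Both are functions of $(\Theta,\varpi)$.

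The first $r$ messages equal $\varpi$ exactly when every player is consistent with $\varpi$. By independence,
$$P_r^H(\varpi\mid\Theta)=\prod_{l\notin H}p_l\prod_{l\in H}q_l.\tag{5}$$
Let $\psi_{l,r}=\max(1-q_l/p_l,0)$, with $\psi_{l,r}=0$ when $p_l=0$. It follows from (5) that
$$\mathrm{TV}\big(P_r^H,P_r^{H\cup\{l\}}\big)=\mathbb E_{P_r^H}\,\psi_{l,r}\qquad\text{whenever }l\notin H.\tag{6}$$
The function $\psi_{l,r}$ takes values in $[0,1]$ and does not depend on $H$. We draw two consequences.

(a) If player $l$ does not own turn $r$, then $\psi_{l,r}=\psi_{l,r-1}$. Hence $\Delta_l(r)=\Delta_l(r-1)$. Also $\Delta_l(0)=0$.

(b) For $l\ge1$, apply (6) with $H=\emptyset$ and with $H=\{l-1\}$. Together with Lemma 2, this gives
$$\Delta_l(r)=\mathbb E_{P_r^\emptyset}\psi_{l,r}\le\mathbb E_{P_r^{\{l-1\}}}\psi_{l,r}+\Delta_{l-1}(r)\le k_l\,b+\Delta_{l-1}(r).$$

We now use induction on $l$. If player $l$ owns none of the first $r$ turns, then $\Delta_l(r)=0$ by (a). This covers $l=0$. Otherwise, let $r'\le r$ be the last such turn. The first $r'$ owners do not contain $0,\dots,l-1$, since turn $r'$ would extend that subsequence to $0,\dots,l$. By (a) and (b),
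$$\Delta_l(r)=\Delta_l(r')\le k_l\,b+\Delta_{l-1}(r'),$$
and the induction hypothesis finishes the proof. ∎

**Proof of Proposition 1.** The event in question is determined by $(\Theta,\Pi)$, and Lemma 3 gives $\Delta_T(R)\le kb$. It therefore suffices to bound the probability of the event by $2/M$ when level $T$ is unplanted.

In that experiment, the positions at level $T$ are independent of $\phi$ and the other positions, taken together. Condition on these. Suppose that two choices of the positions at level $T$ give targets $u$ and $\tilde u$ on which $\phi$ has error at most $\epsilon_T/(2\pi\|u\|)$. The angle between $u$ and $\tilde u$ is then at most $\epsilon_T/\|u\|$. Their norms are equal, so $\|u-\tilde u\|^2\le\epsilon_T^2=k_Ta_T^2$. Each differing position contributes $2a_T^2$ to $\|u-\tilde u\|^2$, so the two choices agree in at least $k_T/2$ cells.

Fix one successful choice, if any exists. A random choice agrees with it in at most $k_T/M$ cells in expectation. By Markov's inequality, the random choice succeeds with probability at most $2/M$. ∎

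### 3.5 From Protocols to Passes

**Proof of Theorem 1.** Take $u^0=0$ and cells of size $M=\lfloor m/k\rfloor\ge m/(2k)$. Let
$$k_0=1,\qquad k_l=\lceil k\,2^{l-T-2}\rceil\quad(1\le l\le T).$$
Since $k_1+\dots+k_T<k/2+T\le k$, there are at most $k$ cells. Set
$$\lambda=\frac\eta2\log m,\qquad\kappa=\frac{\lambda}{K_0n},\qquad a_0=1,\qquad a_l=\sqrt{\kappa\,\epsilon_{l-1}}.$$
Then $k\kappa=\eta\rho/(2K_0)\le1$ and $\epsilon_l^2=k_l\kappa\,\epsilon_{l-1}$. By induction, $\kappa\le\epsilon_l\le1$ for all $l$. Consequently $a_l\le\epsilon_{l-1}$ and $1\le\|u\|^2\le1+k\kappa\le2$, so (2) holds. Solving the recursion and using $\sum_{i\ge1}(i+1)2^{-i}=3$, we obtain
$$\epsilon_T=\prod_{i=1}^T(k_{T+1-i}\,\kappa)^{2^{-i}}\ge\prod_{i=1}^T\big(2^{-i-1}k\kappa\big)^{2^{-i}}\ge\frac{(k\kappa)^{1-2^{-T}}}8\ge\frac{\eta}{16K_0}\,\rho^{1-2^{-T}}.$$

Arrange the cells in $[m]$ in decreasing order of level, and fix the seed. Each pass splits into $T+1$ turns with owners $T,T-1,\dots,0$. The owner of a turn simulates the algorithm and writes down the state reached. This is a protocol with $R=T(T+1)\le2T^2$. An increasing subsequence of owners uses at most one turn from each pass, so $0,1,\dots,T$ does not occur.

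By Proposition 1, the error is at most $\epsilon_T/(2\sqrt2\,\pi)$ with probability at most
$$\frac{4k}{m}+2\sqrt{k^3T^2S\,m^{\eta/2-1}}\le4m^{-2/3}+2m^{-\eta/4}\le6m^{-\eta/4}.$$
The distribution of $u$ does not depend on the seed. Averaging over the seed and then fixing a suitable value of $u$ proves the theorem. ∎

For Theorem 2, the target cannot be arranged against a random order. Instead we scatter the levels at random, and show that a constant fraction of each level still falls in unfavorable positions. This argument is given in Appendix B.

**Remark 1.** Proposition 1 also applies when the columns are divided equally among $T+1$ machines, each of which broadcasts $S$ bits in each of $T$ simultaneous rounds. Place level $l$ on machine $l$, with cells of size $\lfloor m/(k(T+1))\rfloor$, and treat a round as turns with owners $T,\dots,0$. Suppose that $k\ge2T$, $\rho\le1$ and $k^3T^3S\le m^{1-\eta}$. Then any classifier computed from the labels and the broadcasts obeys the error bound of Theorem 1 for some target, with probability $1-O(m^{-\eta/4})$.

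## 4. Error Analysis of FGM

### 4.1 Main Result

**Theorem 3.** *Let $u$ be $k$-sparse, $n\le m$ and $C\ge n^3$. For either loss, each of the following holds with probability at least $1-4/m$.*

*(I) If $B\ge2k$ and $n\ge TB\log m$, then FGM satisfies*
$$\operatorname{err}_u(w^{(T)})\le K\Big(\frac{TB\log m}{n}\Big)^{1-2^{-T}}.$$

*(II) If $B=2k$ and $n\ge3k\log m$, then pruned FGM satisfies $\operatorname{err}_u(w^{(T)})\le K\rho^{1-2^{-T}}$.*

### 4.2 Progress in One Iteration

Normalize $\|u\|=1$. Fix an integer $s\ge k$ with $\bar\rho=(s\log m)/n\le1$. Call a list $\mathcal J$ *admissible* if the sizes of its sets sum to at most $s$. The empty list is admissible. We write $A$ for the union of the sets in $\mathcal J$, and measure the missing part of the target by
$$\delta(A)=\|u_{A^c}\|.$$
Let $\widehat{\operatorname{err}}$ denote the training error. The following lemma, proved in Appendix C, collects the probabilistic estimates.

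**Lemma 4.** *If $n\le m$, then with probability at least $1-4/m$ all of the following hold.*

*(a) Every $s$-sparse $w$ satisfies $\operatorname{err}_u(w)\le2\,\widehat{\operatorname{err}}(w)+24\bar\rho$.*

*(b) For every $\tau\ge\bar\rho$, at most $12n\tau$ examples have $|u'x_i|\le\tau$.*

*(c) For every $A\subseteq[m]$ with $\tau=\delta(A)+\bar\rho\le1/2$, we have $\sum_iL(y_iu_A'x_i/\tau)\le24n\tau$.*

*(d) For every admissible list with $\delta(A)>0$, write $g_{A^c}=\kappa\,u_{A^c}+v$ with $v'u_{A^c}=0$. Then $\|v_F\|\le5\|\xi\|\sqrt{s\log m}$ for all $F\subseteq A^c$ with $|F|\le k$.*

**Proposition 2.** *Let $C\ge n^3$. On the event of Lemma 4, every admissible list satisfies*
$$\operatorname{err}_u(w(\mathcal J))\le K\big(\delta(A)+\bar\rho\big).\tag{7}$$
*Moreover, if $J$ consists of $B\ge2k$ indices with the largest $|g_j(\mathcal J)|$, then*
$$\delta(A\cup J)\le K\sqrt{\bar\rho\,\max\{\delta(A),\bar\rho\}}.\tag{8}$$

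**Proof.** Write $\delta=\delta(A)$ and $w=w(\mathcal J)$.

*Error of the fitted classifier.* Inequality (7) is trivial unless $\tau=\delta+\bar\rho\le1/2$. In that case, split $u_A/\tau$ into disjointly supported pieces $\omega_h$ on the sets $J_h$. They satisfy $(\sum_h\|\omega_h\|)^2\le s/\tau^2\le n^2\le C$. Comparing objective values in (1) and using (c), we get
$$\sum_iL(y_iw'x_i)\le24n\tau+\tfrac12\le25n\tau.$$
Each training mistake costs at least $L(0)\ge1/2$. Thus $\widehat{\operatorname{err}}(w)\le50\tau$, and (a) gives (7).

*Scores of the selected features.* Let $\Gamma=\sum_h\|\omega_h\|$ at the minimizer of (1). Comparison with zero gives $\Gamma^2\le2Cn$. Optimality in $\omega_h$ gives $\|g_{J_h}\|\le\Gamma/C$. Hence
$$\|g_A\|\le\sqrt{2sn/C}\le\sqrt{2s}/n.\tag{9}$$
Let $N=\sum_i\xi_i$. We claim that $\|\xi\|^2\le N$. For the logistic loss, this holds because $0\le\xi_i\le1$. For the squared hinge loss, $N-\|\xi\|^2=g'w$. Optimality under a common rescaling of all $\omega_h$ gives $g'w=\Gamma^2/C\ge0$.

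*Scores of the missing features.* Inequality (8) is trivial if $\delta\le768\bar\rho$, so assume $\delta>768\bar\rho$. Since $w$ is supported on $A$, we have $\operatorname{err}_u(w)\ge\delta/\pi$. By (a), $\widehat{\operatorname{err}}(w)\ge\delta/8$. Every training mistake has $\xi_i\ge1/2$, so
$$N\ge n\delta/16\ge48\,s\log m.\tag{10}$$
Apply (b) with $\tau=N/(48n)\ge\bar\rho$. At most $N/4$ examples have $|u'x_i|\le\tau$, and their $\xi_i$ sum to at most $\sqrt{N/4}\,\|\xi\|\le N/2$. Therefore
$$g'u=\sum_i\xi_i\,|u'x_i|\ge\frac{N^2}{96n}.$$
By (9) and (10), $|g_A'u_A|\le N^2/(192n)$. The coefficient in (d) thus satisfies
$$\kappa=\frac{g'u-g_A'u_A}{\delta^2}\ge\frac{N^2}{192\,n\delta^2}.\tag{11}$$

*Effect of the worst-case analysis.* Let $F=\operatorname{supp}(u)\setminus(A\cup J)$. Since $B\ge2k$, the set $J$ contains a set $E$ of $k$ irrelevant features. Their scores are at least those in $F$, so
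$$\|g_F\|\le\|g_E\|\le\|g_A\|+\|v_{E\setminus A}\|.$$
Using (d), (9) and $\|\xi\|^2\le N$, we find
$$\kappa\,\delta(A\cup J)=\kappa\|u_F\|\le\|g_F\|+\|v_F\|\le11\sqrt{Ns\log m}.$$
Finally, (11) and (10) give
$$\delta(A\cup J)\le K\,\frac{n\delta^2\sqrt{s\log m}}{N^{3/2}}\le K\sqrt{\bar\rho\,\delta}.\qquad∎$$

**Proof of Theorem 3.** We use an elementary induction. If $K_1\ge1$, $\delta_0\le1$ and $\delta_t\le K_1\sqrt{\bar\rho\max\{\delta_{t-1},\bar\rho\}}$, then
$$\delta_t\le K_1^2\,\bar\rho^{\,1-2^{-t}}.\tag{12}$$
In both parts, let $A_t$ be the set of features held at the end of iteration $t$, and let $\delta_t=\delta(A_t)$.

For (I), take $s=TB$. Inequality (8) gives (12), and (7) converts it into the stated error bound.

For (II), take $s=3k$. By (8) and (7),
$$\operatorname{err}_u(w^{(t)})\le K\sqrt{\bar\rho\max\{\delta_{t-1},\bar\rho\}}.\tag{13}$$
If $w^{(t)}\ne0$, let $\bar w=w^{(t)}/\|w^{(t)}\|$. The vector $\bar w_{A_t}$ is a best $k$-sparse approximation of $\bar w$, so
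$$\delta_t\le\|u-\bar w_{A_t}\|\le2\|u-\bar w\|\le2\pi\operatorname{err}_u(w^{(t)}).$$
The resulting bound on $\delta_t$ also holds if $w^{(t)}=0$, where the error is $1/2$. Hence (12) applies, and (13) with $t=T$ completes the proof. ∎

### 4.3 The Optimal Number of Passes

Algorithm 1 caches real columns, whereas Definition 1 counts bits. To compare the two, divide $\mathbb R$ into intervals of length $m^{-3}$. Replace each entry $X_{ij}$ by a standard Gaussian variable conditioned to lie in the same interval, generated from a uniform variable indexed by $(i,j)$ in the seed. The resulting matrix $\tilde X$ again has independent standard Gaussian entries.

For $\|u\|=1$ and $n\le m$, the probability that $\operatorname{sign}(\tilde Xu)\ne y$ is at most $n\sqrt k\,m^{-3}\le1/m$. All entries lie in $[-m,m]$ except with probability $K/m$. A column of $\tilde X$ can then be reconstructed from its index and $O(\log m)$ bits per entry, and all scores and weights can be recomputed from the cached columns.

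Running Algorithm 1 on $\tilde X$ therefore gives a $T$-pass algorithm that satisfies Theorem 3 with probability $1-K/m$. It uses $O(TBn\log m)$ bits without pruning and $O(kn\log m)$ bits with pruning. Since $1/m\le\rho$, the failure event does not change the order of the expected error. Combining this with Theorem 1 gives the following.

**Corollary 1.** *There are absolute constants $c,K>0$ with the following property. Let $\eta\in(0,1)$, $T\ge 1$, $k\ge2T$, $n\ge3k\log m$ and $m\ge12^{4/\eta}$, and suppose that*
$$K\,kn\log m\le S\le\frac{m^{1-\eta}}{k^3T^2}.$$
*Then*
$$c\,\eta\,\rho^{1-2^{-T}}\ \le\ \inf\ \sup_u\ \mathbb E\operatorname{err}_u(\phi)\ \le\ K\rho^{1-2^{-T}},$$
*where the infimum is over $T$-pass algorithms with $S$ bits and the supremum is over $k$-sparse targets. Pruned FGM attains the upper bound.*

**Remark 2.** Suppose that the conditions of Corollary 1 hold for $T^*=\lceil\log_2\log(1/\rho)\rceil$. Then $T^*$ passes give error $O(\rho)$. Conversely, for $D\ge1$, worst-case expected error at most $D\rho$ requires
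$$T\ge\log_2\log\frac1\rho-\log_2\log\frac{D}{c\eta},$$
where we take $c\le1/3$ without loss of generality.

## 5. Connections to Related Studies

### 5.1 Relation to One-Bit Compressed Sensing

Friedlander et al. (2022) showed that NBIHT attains an error of order $1/n$ up to logarithmic factors, and Matsumoto and Mazumdar (2022) obtained the optimal dependence on $k$. The latter is the closest earlier work. As an upper bound, the exponent $1-2^{-T}$ and a square-root recursion like (8) are due to them. Their guarantee is also uniform over targets, whereas Theorem 3 treats a fixed target. A step of NBIHT takes one pass, so Theorem 1 shows that, in our memory regime, no algorithm improves on their exponents.

Theorem 3 concerns a different algorithm, which has no step size and refits a margin loss. Its main step is (11): refitting nearly cancels the scores of the cached features, so the correlation $g'u$ must come from the missing ones. The pruning step is borrowed from subspace pursuit (Dai and Milenkovic, 2009).

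The lower bounds of Jacques et al. (2013) for sparse targets, and of Chen et al. (2026) for approximately sparse targets, allow unrestricted access to the data. They do not depend on the number of passes.

### 5.2 Relation to $\ell_1$-Regularization

The convex program behind FGM uses the squared norm studied by Argyriou et al. (2012), which is the squared $\ell_1$-norm when $B=1$. Stojanovic et al. (2022) showed, in a high-dimensional regime of the present model, that the maximum $\ell_1$-margin classifier has error of order $(\|u\|_1^2/n)^{1/3}$ for sparse unit targets, up to logarithmic factors. This does not conflict with Theorem 3, which concerns an early iterate and makes no claim about the limit of FGM.

### 5.3 Connection to Memory and Communication Lower Bounds

Shamir (2014), Steinhardt and Duchi (2015) and Braverman et al. (2016) prove statistical lower bounds when the *examples* are streamed or distributed. There the pieces of the data are independent given the target. Here the *features* are streamed, and the labels couple them. Bellet et al. (2015) prove a communication lower bound for distributed features, but it concerns worst-case optimization. Celentano et al. (2020) bound the error after a given number of iterations for first-order methods, with $m$ proportional to $n$.

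Our proof builds on classical tools. The averaging step (3) is the basic estimate of round elimination (Sen and Venkatesh, 2008). Formula (5) is the rectangle property of protocols, in the form used by Bar-Yossef et al. (2004). The levels play the role of the pointers in pointer chasing (Nisan and Wigderson, 1993), although here the dependence between levels arises from the labels alone. The extraction of players from a fixed reading order in Appendix B follows the approach of Alon and Maass (1988). Doubly logarithmic pass bounds are also known for median selection (Chakrabarti et al., 2008).

## 6. Conclusions

In this paper, we have determined the best test error attainable with $T$ passes over the features, for noiseless sparse Gaussian halfspaces with $k\ge2T$ and memory in the range of Corollary 1. It is of order $((k\log m)/n)^{1-2^{-T}}$. FGM with $B=2k$ and $C\ge n^3$ attains it up to a factor $O(T)$, and pruned FGM attains it up to a constant. In this regime, richer scores and unlimited computation cannot improve the exponent. For fixed $T$ and large $k$, neither can a different data-independent reading order.

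Two extensions remain open. Our lower bounds do not cover algorithms that choose the next feature to read from the data seen so far. They also require somewhat fewer than $m/k^3$ bits of memory, while storing the whole matrix takes about $nm$ numbers, and we do not know the optimal error between these two ranges.

## Appendix A. Proof of Lemma 1

Let $\omega^2=a^2+\sigma^2$ and $\theta=W/\omega$. Put $p=\Pr[y=1\mid W,V]$. Then $\mathbb E[p\mid W]=\Phi(\theta)$, where $\Phi$ is the standard normal distribution function. By Bayes' rule, $\Lambda=\Pr[y\mid W,V]/\Pr[y\mid W]$. Summing over the two labels gives
$$\mathbb E\int\Lambda^2d\gamma=1+\mathbb E\,\frac{\operatorname{Var}(p\mid W)}{\Phi(\theta)\Phi(-\theta)}.$$

Let $\tilde U$ be an independent copy of $U$. The variables $(aV+U)/\omega$ and $(aV+\tilde U)/\omega$ are standard Gaussian, with correlation $a^2/\omega^2\le1/2$. Given $W$, the probability that both exceed $-\theta$ is $\mathbb E[p^2\mid W]$. The derivative of a bivariate normal orthant probability with respect to the correlation is the density at the corner (Plackett, 1954). Hence
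$$\operatorname{Var}(p\mid W)=\int_0^{a^2/\omega^2}\frac{e^{-\theta^2/(1+q)}}{2\pi\sqrt{1-q^2}}\,dq\le\frac{a^2}{\omega^2}\,e^{-2\theta^2/3}.$$
Since $7/12>1/2$, we have $\Phi(\theta)\Phi(-\theta)\ge e^{-7\theta^2/12}/K$. Therefore
$$\mathbb E\int\Lambda^2d\gamma-1\le\frac{Ka^2}{\omega^2}\,\mathbb E\,e^{-\theta^2/12}=\frac{Ka^2}{\omega^2}\Big(1+\frac{\nu^2}{6\omega^2}\Big)^{-1/2}\le\frac{\sqrt6\,Ka^2}{\omega\sqrt{\omega^2+\nu^2}}.$$
The lemma follows because $\omega\ge\sigma$. ∎

## Appendix B. Proof of Theorem 2

We begin with a combinatorial fact about reading orders.

**Lemma 5.** *For $T\ge1$ and $\eta\in(0,1)$ there are $R$ and $\beta>0$ such that the following holds for all sufficiently large $m$. Given any sequence of at most $(T+1-\eta)m$ reads, one can find disjoint sets $D_0,\dots,D_T\subseteq[m]$ of size at least $\beta m$, and cut the sequence into $R$ consecutive turns with owners in $\{0,\dots,T\}$, so that:*

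*(i) every turn that reads a column of $D_l$ is owned by $l$;*

*(ii) the owners do not contain $0,1,\dots,T$ as a subsequence.*

**Proof.** Set
$$\eta'=\frac{\eta}{2(T+1)},\quad d=\frac{2(T+1)}{\eta'},\quad\theta=\frac{\eta'}{8Td},\quad R=(T+1)\Big\lceil\frac2\theta\Big\rceil,\quad\beta=\frac{2^{-R}\eta'}{16T}.$$
Cut the sequence into phases $0,\dots,T$, each with at most $(1-\eta')m$ reads. Cut each phase into $\lceil2/\theta\rceil$ turns, possibly empty, each with at most $\theta m$ reads. The *type* of a column is the set of turns that read it. A column is *light* if it is read at most $d$ times. At most $\eta'm/2$ columns are not light.

We choose $D_0,\dots,D_T$ in order. Each will consist of $\lceil\beta m\rceil$ light columns of one type. To choose $D_l$, start from the columns that phase $l$ does not read, of which there are at least $\eta'm$. Discard the following columns:

- those that are not light, at most $\eta'm/2$ in number;
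- those in the earlier sets, at most $T\lceil\beta m\rceil\le\eta'm/8$ in number;
- those read by a turn that also reads an earlier set, at most $Td\theta m=\eta'm/8$ in number.

At least $\eta'm/4$ columns remain. There are at most $2^R$ types, so $\lceil\beta m\rceil$ of the remaining columns share a type. They form $D_l$.

No turn reads from two of the sets, so we can assign owners as in (i). A turn in phase $l$ that reads none of the sets receives any owner other than $l$. Then no turn in phase $l$ is owned by $l$. In a subsequence $0,1,\dots,T$ of owners, induction on $l$ would place the term $l$ in a phase with index greater than $l$. This is impossible for $l=T$, which proves (ii). ∎

**The random target.** Since $m\ge k^3\ge k_*^3$, we may assume that $m$ is large in terms of $T$ and $\eta$. Fix $k$ disjoint intervals of $[m]$, each of size $M_0=\lfloor m/k\rfloor$. Independently for each interval $j$, choose a uniform position $I_j$ in it and, independently, a uniform level $l(j)\in\{0,\dots,T\}$. Put
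$$\beta'=\frac{\beta}{8(T+1)},\qquad\lambda=\frac\eta2\log m,\qquad\kappa=\frac{\beta'\lambda k}{K_0n}=\frac{\beta'\eta\rho}{2K_0},\qquad a_l=\frac{\kappa^{1-2^{-l}}}{\sqrt k},$$
and let $u=\sum_ja_{l(j)}e_{I_j}$. This distribution does not depend on the algorithm or its seed.

**Reduction to a layered target.** Fix the seed, and apply Lemma 5 to the resulting order. Call an interval *$l$-rich* if it contains at least $\beta M_0/2$ indices of $D_l$. The $l$-rich intervals together contain at least $\beta m-k-\beta m/2\ge\beta m/4$ indices of $D_l$.

Call interval $j$ *useful* if it is $l(j)$-rich and $I_j\in D_{l(j)}$. The number $k_l$ of useful intervals of level $l$ is a sum of independent Bernoulli variables, with mean at least
$$\frac{\beta m}{4(T+1)M_0}\ge2\beta'k.$$
By the Chernoff bound, $k_l\ge\beta'k$ for every $l$, except with probability $(T+1)e^{-\beta'k/4}$.

Condition on the levels, on which intervals are useful, and on the positions in the other intervals. Suppose that $k_l\ge\beta'k$ for every $l$. For a useful interval $j$, let $G_j$ be its intersection with $D_{l(j)}$. The remaining positions are independent and uniform on these cells, each of size at least $M=\beta m/(4k)$. The other intervals contribute a fixed vector $u^0$ that vanishes on the cells. Thus $u$ is a layered target. By Lemma 5, the states at the ends of the turns form a protocol whose owners do not contain $0,1,\dots,T$.

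**Verification of (2).** Since $\kappa\le1$, we have $a_l\le a_{l-1}\le\epsilon_{l-1}$. Also $\epsilon_l\ge\sqrt{\beta'k}\,a_l$ and $\sqrt{\beta'}\le\|u\|\le1$. From $a_l^2=\kappa\,a_{l-1}/\sqrt k$ we get
$$K_0na_l^2=\beta'\lambda\sqrt k\,a_{l-1}\le\lambda\,\epsilon_{l-1}\|u\|.$$

Proposition 1 now shows that the error exceeds $\sqrt{\beta'}\,\kappa^{1-2^{-T}}/(2\pi)\ge c_*\rho^{1-2^{-T}}$, except with total probability at most
$$(T+1)e^{-\beta'k/4}+\frac{8k}{\beta m}+2\sqrt{R/\beta}\;m^{-\eta/4}.$$
This is below $0.01$ when $k_*$ is large. Averaging over the seed and fixing a suitable $u$ completes the proof. ∎

## Appendix C. Proof of Lemma 4

We show that each of the four statements fails with probability at most $1/m$.

**(a)** We use the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). Suppose that a class of classifiers realizes at most $\mathcal S$ labelings on any $2n$ points. Then, with probability at least $1-p$, every member satisfies
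$$\operatorname{err}-\widehat{\operatorname{err}}\le2\sqrt{\operatorname{err}\cdot\varepsilon},\qquad\varepsilon=\frac{\log\mathcal S+\log(4/p)}{n}.$$
This implies $\operatorname{err}\le2\,\widehat{\operatorname{err}}+4\varepsilon$. For $s$-sparse halfspaces through the origin, Sauer's lemma gives $\mathcal S\le m^s(2n+1)^s\le m^{3s}$. With $p=1/m$, we obtain $\varepsilon\le6\bar\rho$.

**(b)** For fixed $\tau$, the number of examples with $|u'x_i|\le\tau$ is binomial with mean at most $n\tau$. By the Chernoff bound, it exceeds $6n\tau$ with probability at most $2^{-6n\tau}$. Over $\tau=2^i\bar\rho$, $i\ge0$, these probabilities sum to at most $1/m$. Rounding any other $\tau\ge\bar\rho$ up to this grid costs a factor of two.

**(c)** Fix $A$ and let $\delta=\delta(A)\le\tau\le1/2$. For one example, write $u'x=z+\delta\zeta$, where $z=u_A'x$ and $\zeta$ is an independent standard Gaussian variable. The variance of $z$ is at least $3/4$, so its density is at most $1/2$. Let $Y=L(yz/\tau)$.

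Both losses are nonincreasing, and for $t\ge0$ they satisfy $L(t)\le e^{-t}$ and $L(-t)\le1+t^2$. If $|z|>\tau|\zeta|$, then $yz=|z|$ and $Y\le e^{-|z|/\tau}\le1$. Otherwise $Y\le1+\zeta^2$. Hence
$$\mathbb E\,e^{Y/4}-1\le\mathbb E\,e^{-|z|/\tau}+\mathbb E\big[\mathbf 1\{|z|\le\tau|\zeta|\}\,e^{(1+\zeta^2)/4}\big]\le\tau+\tau\,\mathbb E\big[|\zeta|\,e^{(1+\zeta^2)/4}\big]\le4\tau.$$
By Markov's inequality, the sum of $n$ independent copies of $Y$ exceeds $24n\tau$ with probability at most $e^{-2n\tau}\le m^{-2s}$. The statement depends on $A$ only through $A\cap\operatorname{supp}(u)$, which has at most $2^k\le m^s$ values. A union bound finishes this part.

**(d)** Fix an admissible list. Let $P$ be the orthogonal projection onto the vectors that are supported on $A^c$ and orthogonal to $u$. Then
$$v=Pg=\sum_i\xi_iy_iPx_i.$$
The vectors $Px_i$ are independent of the columns in $A$ and of $Xu$, which together determine $y$ and $\xi$. Conditionally on those, $v\sim\mathcal N(0,\|\xi\|^2P)$. For fixed $F$ with $|F|\le k$, Gaussian concentration gives
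$$\|v_F\|\le\|\xi\|\big(\sqrt k+\sqrt{10s\log m}\big)\le5\|\xi\|\sqrt{s\log m},$$
except with probability $m^{-5s}$. There are at most $(2m+1)^s\le m^{2s}$ admissible lists and at most $(m+1)^k\le m^{2s}$ sets $F$. A union bound completes the proof. ∎

## References

N. Alon and W. Maass. Meanders and their applications in lower bounds arguments. *Journal of Computer and System Sciences*, 37, 1988.

A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. In *NIPS*, 2012.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68, 2004.

A. Bellet, Y. Liang, A. B. Garakani, M.-F. Balcan, and F. Sha. A distributed Frank-Wolfe algorithm for communication-efficient sparse learning. In *SDM*, 2015.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

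M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. In *COLT*, 2020.

A. Chakrabarti, T. S. Jayram, and M. Pătraşcu. Tight lower bounds for selection in randomly ordered streams. In *SODA*, 2008.

J. Chen, A. Mazumdar, and M. Yuan. Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750, 2026.

W. Dai and O. Milenkovic. Subspace pursuit for compressive sensing signal reconstruction. *IEEE Transactions on Information Theory*, 55, 2009.

J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society, Series B*, 70, 2008.

J. Fan, R. Samworth, and Y. Wu. Ultrahigh dimensional feature selection: beyond the linear model. *Journal of Machine Learning Research*, 10, 2009.

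M. P. Friedlander, H. Jeong, Y. Plan, and Ö. Yılmaz. NBIHT: an efficient algorithm for 1-bit compressed sensing with optimal error decay rate. *IEEE Transactions on Information Theory*, 68, 2022.

L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Transactions on Information Theory*, 59, 2013.

N. Matsumoto and A. Mazumdar. Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing. In *FOCS*, 2022.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22, 1993.

R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41, 1954.

Y. Plan, R. Vershynin, and E. Yudovina. High-dimensional estimation with geometric constraints. *Information and Inference*, 6, 2017.

P. Sen and S. Venkatesh. Lower bounds for predecessor searching in the cell probe model. *Journal of Computer and System Sciences*, 74, 2008.

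O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. In *COLT*, 2015.

S. Stojanovic, K. Donhauser, and F. Yang. Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783, 2022.

M. Tan, I. W. Tsang, and L. Wang. Towards ultrahigh dimensional feature selection for big data. *Journal of Machine Learning Research*, 15, 2014. arXiv:1209.5260.
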